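# Quickest Change Detection with Confusing Change: The Price of a Single Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quickest change detection with a confusing change, an alarm should follow a bad change but not a harmless one. Chen, Zuo, Veeravalli and Towsley found a scenario in which both standard CuSum procedures fail, and proposed the two-statistic procedures S-CuSum and J-CuSum. We ask whether a second statistic is necessary. We consider all recursions on one real statistic that are monotone in its previous value, including nonlinear and randomized ones. We prove that such a recursion attains the optimal first-order delay if and only if a standard CuSum does, which never happens in the challenging scenario. We then find the best first-order delay of a single statistic in two settings: binary observations, and small changes with any finite number of confusing distributions. S-CuSum can itself be run on one statistic. With one confusing distribution and small changes, it is the best such procedure exactly when the triangle of the three distributions has a right or obtuse angle at the bad distribution.

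## I. Introduction

In classical quickest change detection (QCD), one number summarizes the past. Page's CuSum [2] updates a real statistic, compares it with a threshold, and is minimax optimal [3], [4]. The Shiryaev–Roberts procedure and most one-sided control charts have the same form.

Chen, Zuo, Veeravalli and Towsley [1] added a *confusing change*, which must not trigger an alarm. In their Scenario 3, the CuSum against the pre-change law is fooled by the confusing law, and vice versa. They therefore combine two CuSums, in sequence (S-CuSum) or in parallel (J-CuSum). Their delay bounds exceed their lower bound by a factor of up to two.

The failure of two particular statistics does not rule out a third. One could use another score, let the score depend on the current level, or add jumps and random resets. This work asks how well *any* such procedure can do.

Earlier work on a single statistic treats CuSums with a fixed score. Robust QCD gives sufficient conditions for one of them to be optimal [5], [6]. Cooper and Meyn [7] optimize the score over a function class, and the best fixed likelihood ratio against a composite null comes from the reverse information projection [8]. Work on change diagnosis, composite pre-change laws and nuisance changes [9]–[12] uses several statistics or a window of data. In particular, the reset rule of J-CuSum also appears in the Adaptive Matrix CuSum of Warner and Fellouris [12]. Finite-memory testing [13] restricts the number of states, which we leave unrestricted. We know of no earlier lower bound for this problem that separates all monotone recursions from general procedures.

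The paper is organized as follows. Section II defines scalar charts and records that J-CuSum is first-order optimal. Section III determines exactly when a scalar chart can match it. Section IV introduces a scalar chart called R-CuSum. Section V gives explicit bounds, and the exact price of one statistic for binary observations and for small changes. Section VI evaluates the bounds on the examples of [1], and Section VII states what remains open.

## II. Problem Formulation & Preliminary

The observations $X_1,X_2,\dots$ are independent. They have density $f_0$ before an unknown time $\nu\ge1$. From time $\nu$ on, they have either the bad density $f_B$ or one of the confusing densities $f_1,\dots,f_m$. The model of [1] is $m=1$ with $f_C=f_1$. The laws are known, distinct and mutually absolutely continuous.

We write $\mathbb P_{\nu,j}$ and $\mathbb P_{\nu,B}$ for the laws with a change at $\nu$, and $\mathbb P_j$, $\mathbb P_B$ for the i.i.d. laws. For $0\le j\le m$, let
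$$\ell_j=\log\frac{f_B}{f_j},\qquad S_{j,n}=\sum_{t\le n}\ell_j(X_t),\qquad D_j=\mathbb E_B\ell_j,\qquad D_*=\min_jD_j .$$
We assume that every $D_j$ is finite. Procedures may use independent uniform variables $U_t$, which are included in the filtration $\mathcal F_t$.

**False Alarm Measure.** As in [1],
$$\mathcal C_\gamma=\{T:\ \mathbb E_0T\ge\gamma,\ \ \mathbb E_{\nu,j}T\ge\gamma\ \text{ for all }\nu\ge1,\ 1\le j\le m\}.$$

**Delay Measure.** We use Lorden's delay,
$$\mathrm{WADD}(T)=\sup_\nu\operatorname{ess\,sup}\mathbb E_{\nu,B}[(T-\nu+1)^+\mid\mathcal F_{\nu-1}].$$
By Lorden's theorem [3], $\mathbb E_jT\ge\gamma$ forces this delay to be at least $(1-o(1))\log\gamma/D_j$ when the pre-change law is $f_j$. The essential supremum is the same for all our pre-change laws. Hence, on $\mathcal C_\gamma$,
$$\mathrm{WADD}(T)\ge(1-o(1))\log\gamma/D_*.\tag{1}$$

**Scalar Charts.** A *scalar chart* is a procedure of the form
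$$Y_0=0,\qquad Y_t=\phi(Y_{t-1},X_t,U_t)\in[0,b],\qquad T=\inf\{t:Y_t=b\},$$
where $b>0$ is absorbing and $\phi$ is measurable and nondecreasing in its first argument. Both $b$ and $\phi$ may depend on $\gamma$ in any way.

Monotonicity says that a higher reading is always at least as close to an alarm. Some restriction is needed, since one real number can store the digits of two. The class contains the CuSum $Y_t=(Y_{t-1}+g(X_t))^+$ with any score $g$, the Shiryaev–Roberts procedure, and reflected exponentially weighted moving averages.

For a scalar chart, and also for J-CuSum, the initial state is the worst one. Thus Lorden's delay is $\mathbb E_BT$, and Pollak's delay, used in [1], is $\mathbb E_BT-1$. Our comparisons among these procedures hold under both criteria.

**Optimization Problem.** Let $\underline K$ and $\overline K$ be the lower and upper limits, as $\gamma\to\infty$, of
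$$\frac1{\log\gamma}\,\inf\{\mathbb E_BT:\ T\in\mathcal C_\gamma\text{ is a scalar chart}\}.$$

**Benchmark.** J-CuSum runs one CuSum for each score $\ell_j$ and freezes each on reaching $b$. It resets all of them whenever the $\ell_0$-CuSum is zero, and stops when all are at $b$. Let $c_0=\mathbb P_0(S_{0,n}\le0\text{ for all }n)$, which is positive because $\mathbb E_0\ell_0<0$.

**Proposition 1 (J-CuSum Is First-Order Optimal).** *With $b=\log(8\gamma/c_0)$, J-CuSum lies in $\mathcal C_\gamma$ and has delay $(1+o(1))\log\gamma/D_*$.*

Appendix A gives the short proof. The proposition removes the factor of two left open in [1] and is close to the analysis in [12]. We need it only as a benchmark.

## III. Characterization of the Scenarios That Need a Second Statistic

For $m=1$, Scenario 3 of [1] is the case $\mathbb E_1\ell_0>0$ and $\mathbb E_0\ell_1>0$. Whether one statistic suffices turns out to depend on exponential moments of the scores.

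**Theorem 1 (When One Statistic Suffices).** *Let $i$ satisfy $D_i=D_*$. If*
$$\int\frac{f_j\,f_B}{f_i}\le1\qquad\text{for all }0\le j\le m,\tag{2}$$
*then the standard CuSum with score $\ell_i$ attains (1). If (2) fails, then $\underline K>1/D_*$.*

The proof is in Appendix B. Sufficiency is the usual argument of robust QCD [6], and the converse is new. An optimal chart must behave, at most levels, like the random walk $S_{i,n}$. If (2) fails, this walk climbs too easily under $f_j$. A chart with totally ordered states cannot let it climb without also approaching the alarm under $f_j$.

In Scenario 3, Jensen's inequality gives $\mathbb E_1e^{\ell_0}>1$ and $\mathbb E_0e^{\ell_1}>1$. So (2) always fails there, and every scalar chart is slower than J-CuSum by a constant factor.

The loss also extends beyond Scenario 3. For Gaussian laws with identity covariance, the integral in (2) is $\exp\{(\mu_j-\mu_i)\cdot(\mu_B-\mu_i)\}$. With $m=1$, one statistic therefore suffices exactly when the triangle $\mu_0\mu_1\mu_B$ has an angle of at least $90^\circ$ at $\mu_0$ or at $\mu_1$. An equilateral triangle belongs to Scenario 1 of [1] and still needs two statistics.

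## IV. Relay CuSum Procedure

S-CuSum runs the $\ell_0$-CuSum up to a threshold and then, from the next observation, runs the $\ell_1$-CuSum. Stacking the second range on top of the first makes it a scalar chart, with delay constant $1/D_0+1/D_1$.

Relay CuSum (R-CuSum) extends this construction in two ways. A stage may use any score, and so may guard against several laws at once. In addition, rare random resets force a false alarm to pass all stages in quick succession. This makes the stages' false alarm exponents add.

Choose scores $g_1,\dots,g_L$ with $\mathbb E_Bg_k=1$, and shares $s_k>0$ that sum to one. Put $b_0=0$ and $b_k=(s_1+\dots+s_k)b$.

> **Algorithm 1 (R-CuSum).** Set $Y_0=0$. For $t=1,2,\dots$:
> 1. Find $k$ with $b_{k-1}\le Y_{t-1}<b_k$.
> 2. If $U_t\le b^{-2}$, set $Y_t=0$. Otherwise let $Y_t$ be $Y_{t-1}+g_k(X_t)$, clipped to $[b_{k-1},b_k]$.
> 3. Stop if $Y_t=b$.

The update is nondecreasing in $Y_{t-1}$, so R-CuSum is a scalar chart.

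## V. Theoretical Guarantees

We begin with a computable lower bound. Let $X,X'$ be independent with density $f_B$, and put
$$\tilde\ell_j=\ell_j(X)-\ell_j(X'),\qquad \omega(s)=|s|-1+e^{-|s|}.$$

**Theorem 2 (Scalar Chart Delay Lower Bound).** *For all $\lambda_0,\lambda_1\ge0$ with sum one,*
$$\frac1{\underline K}\le\lambda_0D_0+\lambda_1D_1-\frac12\,\mathbb E\Big[\min\{\lambda_0\omega(\tilde\ell_0),\lambda_1\omega(\tilde\ell_1)\}\,\mathbf 1\{\tilde\ell_0\tilde\ell_1<0\}\Big].$$

The proof is in Appendix C. When the two likelihood ratios rank a pair of observations in opposite orders, a scalar chart must disagree with one of them. The last term is the cost of these disagreements.

**Theorem 3 (R-CuSum Guarantee).** *Suppose that $\theta_{jk}\ge0$ satisfy $\mathbb E_je^{\theta_{jk}g_k}\le1$, and that $I=\min_j\sum_ks_k\theta_{jk}>0$. For a suitable $b=I^{-1}\log\gamma+O(\log\log\gamma)$, R-CuSum lies in $\mathcal C_\gamma$ and has delay at most $(1+o(1))\log\gamma/I$. In particular,*
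$$\overline K\le\sum_{j=0}^m\frac1{D_j}.\tag{3}$$

The proof is in Appendix D. For binary observations, (3) is exact throughout Scenario 3.

**Theorem 4 (Exact Price for Binary Observations).** *Let $m=1$, and let the laws be Bernoulli with $p_B$ strictly between $p_0$ and $p_1$. Then*
$$\underline K=\overline K=\frac1{D_0}+\frac1{D_1},$$
*so S-CuSum is first-order optimal among scalar charts.*

The proof is in Appendix E. For the other orderings of $p_0,p_1,p_B$, condition (2) holds and there is no loss.

Our main result covers small changes, with general observations and any $m$. Fix $f_B$, and let the $f_j$ depend on $\delta\downarrow0$ so that
$$\ell_j/\delta\to v_j\ne0\ \text{ in }L^2(f_B),\qquad D_j/\delta^2\to\|v_j\|^2/2.\tag{4}$$
This holds in a regular exponential family with parameters $\vartheta_B+\delta\mu_j$. The inner product $\langle v_i,v_j\rangle$ is then the Fisher inner product of $\mu_i$ and $\mu_j$. Define
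$$I^*=\min_{\lambda}\ \max_{A}\ \frac{\big\|\sum_{j\in A}\lambda_jv_j\big\|^2}{2\sum_{j\in A}\lambda_j},\tag{5}$$
where $\lambda$ ranges over probability vectors on $\{0,\dots,m\}$ and $A$ over subsets of positive mass.

**Theorem 5 (Exact Price for Small Changes).** *Under (4),*
$$\lim_{\delta\to0}\delta^2\underline K=\lim_{\delta\to0}\delta^2\overline K=1/I^*,$$
*and R-CuSum approaches this value.*

The proof is in Appendix F. The lower bound must cover charts with no smoothness at all. For each $f_j$, we plot the progress towards a false alarm against the progress towards detection, and take the lower convex envelope. The envelope curves only where it touches the plot. Because the states are totally ordered, all envelopes that curve at a given level touch at a common state. The chart's behavior from that state then bounds all their curvatures at once. The use of contact points is borrowed from the Alexandrov–Bakelman–Pucci method [15].

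**Corollary 1 (One Confusing Change).** *Let $m=1$.*

1. *If $\langle v_0,v_1\rangle\le0$, then $1/I^*=2/\|v_0\|^2+2/\|v_1\|^2$. In the small-change limit, S-CuSum is optimal among scalar charts.*
2. *If $\langle v_0,v_1\rangle>0$, then $I^*=\|v_*\|^2/2$, where $v_*$ is the shortest vector in the segment $[v_0,v_1]$. A CuSum with one fixed score approaches this value, and S-CuSum is strictly slower.*

By (3), one statistic costs at most a factor $m+1$. This factor is sharp: for orthonormal $v_j$, formula (5) gives $I^*=1/(2(m+1))$, while $D_*/\delta^2\to1/2$.

## VI. Numerical Results

The table lists first-order delays divided by $\log\gamma$. The entries come from the results above, not from simulation. The Gaussian rows are the three unit-variance examples of [1].

| Model | Means $(f_0,f_C,f_B)$ | J-CuSum | Best scalar chart | S-CuSum |
|---|---|---|---|---|
| Gaussian, Scenario 1 | $(0,-0.5,0.5)$ | 8 | 8 | 10 |
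| Gaussian, Scenario 2 | $(0,0.7,1.2)$ | 8 | 8 | 9.39 |
| Gaussian, Scenario 3 | $(0,1,0.5)$ | 8 | between 12.49 and 16 | 16 |
| Bernoulli, Scenario 3 | $(0.25,0.75,0.5)$ | 6.95 | 13.90 | 13.90 |

In the third row, $\tilde\ell_1=-\tilde\ell_0$ and $\tilde\ell_0\sim\mathcal N(0,1/2)$. Hence
$$\mathbb E\,\omega(\tilde\ell_0)=\pi^{-1/2}-1+e^{1/4}\operatorname{erfc}(1/2)\approx0.17988 .$$
Theorem 2 with equal weights gives $1/\underline K\le0.08004$. In this example, every scalar chart is asymptotically at least 56% slower than J-CuSum.

## VII. Conclusion and Discussion

When no standard CuSum is first-order optimal, no monotone recursion on one statistic is either. The sum in the delay bound of S-CuSum is the exact price of one statistic for binary observations in Scenario 3. It is also the exact price for small changes with a non-acute angle at $f_B$.

For fixed non-binary laws that violate (2), we prove a strict loss and bounds on it, but we do not determine the constant. The best delay with $k$ statistics, $1<k\le m$, also remains open.

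## Appendix A: Proof of Proposition 1

We use three standard facts.

**(F1)** Suppose $\theta\ge0$ and $\mathbb Ee^{\theta g(X_t)}\le1$ for all $t$. Then the CuSum with score $g$ reaches $b$ by time $n$ with probability at most $ne^{-\theta b}$. This is Ville's inequality with a union bound over starting times.

**(F2)** Suppose the observations are i.i.d., and a procedure has an order-preserving update, starts in its least state and stops in its greatest. Then $\mathbb P(T>kn)\le\mathbb P(T>n)^k$, so $\mathbb ET\le n/\mathbb P(T\le n)$.

**(F3)** If $\mathbb P(T\le n)\le n\rho$ for all integers $0\le n\le N$, and $N\rho\le1/2$, then $\mathbb ET\ge N/2$.

**Lemma 1.** *Let $0<c\le1$. Suppose that a time-homogeneous recursive procedure satisfies $\mathbb P_j(T\le n)\le n\rho$ for all $j$ and $n$. Suppose also that, under $\mathbb P_0$, it is still running and in its initial state at time $n$ with probability at least $c-n\rho$. Then $T\in\mathcal C_{c/(8\rho)}$.*

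*Proof.* By (F3), $\mathbb E_jT\ge1/(4\rho)$ for all $j$. Let $N=c/(2\rho)$. If $\nu-1\le N$, the procedure is in its initial state at time $\nu-1$ with probability at least $c/2$, so $\mathbb E_{\nu,j}T\ge c/(8\rho)$. If $\nu-1>N$, the observations up to time $N$ have density $f_0$, and (F3) gives $\mathbb E_{\nu,j}T\ge N/2$. ∎

J-CuSum stops only after every ordinary $\ell_j$-CuSum has reached $b$. So $\mathbb P_j(T\le n)\le ne^{-b}$ by (F1). It is in its initial state at time $n$ if the ordinary $\ell_0$-CuSum is zero then and has not yet reached $b$. By time reversal, that CuSum is zero at time $n$ with $\mathbb P_0$-probability at least $c_0$. Lemma 1 thus applies with $\rho=e^{-b}$ and $c=c_0$. The same verification applies to S-CuSum.

Under $\mathbb P_B$, the time $\sigma=\sup\{t\ge0:S_{0,t}\le0\}$ is finite, and no reset occurs after it. For $t>\sigma$, the $j$th statistic is at least $\min\{b,S_{j,t}-S_{j,\sigma}\}$. The strong law gives $\limsup_{b\to\infty}T/b\le1/D_*$ almost surely. The update preserves the coordinatewise order, so (F2) gives $\mathbb E_BT\le(1+o(1))b/D_*$. The matching lower bound is (1). ∎

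## Appendix B: Proof of Theorem 1

**Run-length functions.** Consider a scalar chart in $\mathcal C_\gamma$ with $d=\mathbb E_BT<\infty$. A superscript $w$ indicates a start from state $w$. For $*\in\{B,0,\dots,m\}$, let
$$r_*(w)=\mathbb E_*T-\mathbb E_*^wT .$$
The means are finite by (F2) and mutual absolute continuity. Each $r_*$ is nondecreasing, with $r_*(0)=0$, $r_B(b)=d$ and $r_j(b)\ge\gamma$. For a bounded stopping time $\sigma$, the Markov property gives
$$\mathbb E_*^w\,r_*(Y_\sigma)=r_*(w)+\mathbb E_*^w[\sigma\wedge T].\tag{6}$$
Thus $r_j(Y_t)$ is an e-detector for $f_j$, in the terminology of [14]. We will use that all of them are nondecreasing functions of one statistic.

Put $M=\log\gamma$, $a_j=\log(1+r_j/M)$ and $\chi(s)=e^s-1-s\ge0$. For a start from $w$, define
$$\xi_{j,n}=a_j(Y_n)-a_j(w),\qquad V_{j,n}=\xi_{j,n}-S_{j,n},\qquad\alpha_{j,n}(w)=\mathbb E_B^w\xi_{j,n}.$$
By (6), for every stopping time $\sigma\le n$,
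$$\mathbb E_j^we^{\xi_{j,\sigma}}\le1+n/M.\tag{7}$$
A change of measure gives $\mathbb E_B^we^{V_{j,n}}\le1+n/M$, and therefore
$$\alpha_{j,n}(w)\le nD_j+n/M-\mathbb E_B^w\chi(V_{j,n}).\tag{8}$$

Let $\pi=d^{-1}\sum_{t\ge0}\mathbb P_B(Y_t\in\cdot\,,\,T>t)$, which is a probability measure. Telescoping gives
$$d\int\alpha_{j,n}\,d\pi=\mathbb E_B\sum_{t<T}[a_j(Y_{t+n})-a_j(Y_t)]=n\,a_j(b)-\sum_{t<n}\alpha_{j,t}(0).$$
Now take a sequence of charts with $\gamma\to\infty$ and $d/\log\gamma\to\underline K$. This limit is finite by Theorem 3, whose proof does not use this appendix. Since $a_j(b)\ge\log(\gamma/M)$, the last display and (8) give, for each fixed $n$ and $j$,
$$\liminf\int\alpha_{j,n}\,d\pi\ge n/\underline K.\tag{9}$$

**Sufficiency.** Under (2), fact (F1) applies to the score $\ell_i$ with $\theta=1$, under $\mathbb P_0$ and every $\mathbb P_{\nu,j}$. By (F3), the threshold $b=\log(4\gamma)$ puts this CuSum in $\mathcal C_\gamma$. Its delay is $(1+o(1))b/D_*$.

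**Necessity.** Suppose that $\underline K=1/D_*$ and that $\mathbb E_je^{\ell_i}>1$ for some $j$. Choose $c>0$ and $\kappa\in(0,1)$ with $\mathbb E_je^{\kappa\min(\ell_i,c)}>1$.

*Step 1: The walk climbs easily under $f_j$.* Let $S'$ be the walk with increments $\min(\ell_i,c)$, stopped when it first exceeds $R\ge0$. Under $\mathbb P_j$, the process $e^{\kappa S'}$ is a submartingale that starts at one and is bounded by $e^{\kappa(R+c)}$. It converges almost surely. If the walk never stops, the limit is zero, because the increments do not tend to zero. Hence
$$\mathbb P_j\big(\sup\nolimits_sS_{i,s}>R\big)\ge e^{-\kappa(R+c)}.\tag{10}$$

*Step 2: Choice of starting states.* Fix $n$ and work along the sequence in (9). By (8) and (9), $\alpha_{i,s}\to sD_*$ in $\pi$-probability for each $s$. Also, $\alpha_{j,n}$ is bounded above by $nD_j+o(1)$ and has $\pi$-mean at least $nD_*-o(1)$. So $\pi(\alpha_{j,n}\ge nD_*-1)$ stays bounded away from zero. A diagonal argument gives a state $w$ for each sufficiently late chart such that
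$$\alpha_{j,n}(w)\ge nD_*-1,\qquad\alpha_{i,s}(w)\to sD_*\ \text{ for every }s.$$
Start the charts from these states and drive them by the same $(X_t,U_t)$. By (8), $\mathbb E_B^w\chi(V_{i,s})\to0$. Thus $\xi_{i,s}\to S_{i,s}$ in $\mathbb P_B$-probability, and by absolute continuity in $\mathbb P_j$-probability.

*Step 3: Comparison of $a_j$ with $a_i$.* Fix an integer $R\ge0$. By (10) and Step 2, there is $N$ such that the event $E=\{\max_{s\le N}\xi_{i,s}>R\}$ eventually has $\mathbb P_j$-probability at least $\frac12e^{-\kappa(R+c)}$. Let $\sigma$ be the first $s$ with $\xi_{i,s}>R$, capped at $N$.

Let $w'$ be any state with $a_i(w')-a_i(w)\le R$. On $E$ we have $a_i(Y_\sigma)>a_i(w')$, so $Y_\sigma>w'$ and $a_j(Y_\sigma)\ge a_j(w')$. Once $M\ge N$, inequality (7) gives $e^{a_j(w')-a_j(w)}\,\mathbb P_j^w(E)\le2$. Eventually, then, for all states $w'$,
$$a_i(w')-a_i(w)\le R\quad\Longrightarrow\quad a_j(w')-a_j(w)\le\kappa(R+c)+\log4 .$$

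*Step 4: Contradiction.* Apply this with $w'=Y_n$ and $R=\lceil S_{i,n}^+\rceil+1$, a finite random integer that does not depend on the chart. With $\mathbb P_B$-probability tending to one,
$$\xi_{j,n}\le\kappa S_{i,n}^++C,\qquad C=c+2+\log4 .$$
The variables $\xi_{j,n}^+\le S_{j,n}^++V_{j,n}^+$ are uniformly integrable, since $\mathbb E_B^we^{V_{j,n}}$ is bounded. Taking expectations gives $nD_*-1\le\kappa\,\mathbb E_BS_{i,n}^++C$. This holds for every $n$, and $S_{i,n}/n\to D_*$ in $L^1$. Hence $\kappa\ge1$, a contradiction. ∎

## Appendix C: Proof of Theorem 2

We have $\chi(s)\ge\chi(-|s|)=\omega(s)$ and
$$\omega(s)=\int_{\mathbb R}\frac{1-\cos su}{\pi u^2(1+u^2)}\,du .$$
Every characteristic function satisfies $1-|\varphi|^2\le2(1-\operatorname{Re}\varphi)$. So, for i.i.d. real variables $V,V'$,
$$\mathbb E\chi(V)\ge\mathbb E\omega(V)\ge\tfrac12\mathbb E\omega(V-V').\tag{11}$$

Fix a state $w$. Make one step with $(X,U)$ and, separately, one step with an independent copy $(X',U')$. We drop the time index and mark the second step with primes.

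Both $a_0$ and $a_1$ are nondecreasing, so $(\xi_0-\xi_0')(\xi_1-\xi_1')\ge0$. If $\tilde\ell_0\tilde\ell_1<0$, it follows that $(\xi_j-\xi_j')\tilde\ell_j\le0$ for some $j\in\{0,1\}$. For that $j$,
$$|V_j-V_j'|=|\xi_j-\xi_j'-\tilde\ell_j|\ge|\tilde\ell_j|.$$
The function $\omega(s)$ increases with $|s|$. By (8) and (11), $\lambda_0\alpha_{0,1}(w)+\lambda_1\alpha_{1,1}(w)$ is therefore at most $1/M$ plus the right side of Theorem 2. Integrate over $w$ and apply (9) with $n=1$. ∎

## Appendix D: Proof of Theorem 3

Let $q=b^{-2}$. Without resets, the stage durations $\sigma_1,\dots,\sigma_L$ are independent CuSum passage times under any i.i.d. law. By (F1),
$$\mathbb E_j(1-q)^{\sigma_k}=\sum_{n\ge0}q(1-q)^n\,\mathbb P_j(\sigma_k\le n)\le q^{-1}e^{-\theta_{jk}s_kb}.$$
So a run from zero reaches $b$ before the next reset with probability
$$\prod_k\mathbb E_j(1-q)^{\sigma_k}\le\rho:=q^{-L}e^{-Ib}.$$
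An alarm by time $n$ needs such a run starting at one of the times $0,\dots,n-1$. Hence $\mathbb P_j(T\le n)\le n\rho$. Also, $\mathbb P_0(Y_n=0)\ge q\,\mathbb P_0(T\ge n)\ge q-n\rho$. By Lemma 1, $T\in\mathcal C_\gamma$ once $b^{-2L-2}e^{Ib}\ge8\gamma$. This holds for some $b=I^{-1}\log\gamma+O(\log\log\gamma)$.

Fix $\varepsilon>0$. With $\mathbb P_B$-probability tending to one, $\sum_k\sigma_k\le(1+\varepsilon)b$ and no reset occurs by time $(1+\varepsilon)b$. Fact (F2) gives $\mathbb E_BT\le(1+o(1))b$.

For (3), use one stage for each $j$, with score $\ell_j/D_j$ and share proportional to $1/D_j$. Give that stage exponent $D_j$ against $f_j$ and zero against the other laws. ∎

## Appendix E: Proof of Theorem 4

By relabeling the two symbols, assume $p_0<p_B<p_1$. Fix a state $w$. For $x\in\{0,1\}$, let $H_x$ be the distribution function of $\phi(w,x,U)$. Put
$$q_0=\sup(H_0-H_1),\qquad q_1=\sup(H_1-H_0).$$
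The sum $H_0(s)-H_1(s)+H_1(s')-H_0(s')$ is at most $H_1(s')-H_1(s)$ if $s\le s'$, and at most $H_0(s)-H_0(s')$ otherwise. Hence $q_0+q_1\le1$.

Couple the two possible next states by $Y^1=H_1^{-1}(U)$ and $Y^0=H_0^{-1}((U+q_0)\bmod1)$. If $U<1-q_0$, then $H_1(Y^0)\ge H_0(Y^0)-q_0\ge U$, so $Y^1\le Y^0$. Let $\xi^x=a_0(Y^x)-a_0(w)$ and
$$h(u_0,u_1)=1+\sum_{x\in\{0,1\}}\big[f_B(x)u_x-f_0(x)e^{u_x}\big].$$
By (7), $\alpha_{0,1}(w)\le\mathbb Eh(\xi^0,\xi^1)+1/M$.

The maximum of $h$ is $D_0$. If $u_1\le u_0$, then $\sum f_B(x)u_x\le\sum f_0(x)u_x$ because $p_B>p_0$, and so $h\le-\sum f_0(x)\chi(u_x)\le0$. Since $\xi^1>\xi^0$ has probability at most $q_0$, we get $\alpha_{0,1}(w)\le q_0D_0+1/M$.

Exchanging the symbols gives $\alpha_{1,1}(w)\le q_1D_1+1/M$. Uniformly in $w$, therefore,
$$\alpha_{0,1}(w)/D_0+\alpha_{1,1}(w)/D_1\le1+o(1).$$
By (9), $\underline K\ge1/D_0+1/D_1$. The reverse bound is (3). ∎

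## Appendix F: Proof of Theorem 5 and Corollary 1

For $z\in L^2(f_B)$, let $\eta_j(z)=(\langle z,v_j\rangle-\|z\|^2/2)^+$. A sum of positive parts is the maximum of the sums over subsets. Maximizing over $z$ for each subset shows that (5) is the same as
$$I^*=\min_\lambda\max_z\sum_j\lambda_j\eta_j(z).\tag{12}$$
It suffices to take $z$ in the span of the $v_j$. These functions have mean zero under $f_B$, since $D_j/\delta\to0$.

### Upper bound

As $z$ ranges over this span, the vectors $(\eta_j(z))_j$ form a compact set. By the minimax theorem and Carathéodory's theorem, there are finitely many $z_k\neq0$ and shares $s_k$ with $\sum_ks_k\eta_j(z_k)\ge I^*$ for all $j$. Replace the $z_k$ by bounded mean-zero approximations, losing at most $\varepsilon$.

For such a function $z$, take the score $g=1+2z/(\delta\|z\|^2)$. We have $e^{-\ell_j}=1-\ell_j+\chi(-\ell_j)$ and $\mathbb E_B\chi(-\ell_j)=D_j=O(\delta^2)$. Hence $\mathbb E_jz=-\delta\langle z,v_j\rangle+o(\delta)$ and $\mathbb E_jz^2\to\|z\|^2$. For fixed $\beta>0$, Taylor expansion gives
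$$\mathbb E_je^{\delta^2\beta g}=1+\frac{2\delta^2\beta}{\|z\|^2}\Big(\beta-\langle z,v_j\rangle+\frac{\|z\|^2}2\Big)+o(\delta^2).$$
For small $\delta$, Theorem 3 therefore applies with $\theta_{jk}=\delta^2(\eta_j(z_k)-\varepsilon)^+$. It gives $\delta^2\overline K\le1/(I^*-2\varepsilon)$.

### Lower bound

Fix $\varepsilon>0$ and a minimizer $\lambda$ in (12). For a scalar chart with $d<\infty$, use the run-length functions of Appendix B and put
$$x(w)=e^{\varepsilon\delta^2r_B(w)},\qquad\bar x=e^\varepsilon x(b).$$
Let $\Gamma_j$ be the closure of $\{(x(w),r_j(w)):w<b\}$. On $[1,\bar x]$, let $G_j$ be the lower boundary of the convex hull of $\Gamma_j\cup\{(\bar x,r_j(b))\}$. Put $G_j=0$ on $(0,1)$.

Then $G_j$ is convex, nondecreasing, and affine on $[x(b),\bar x]$. Primes denote right derivatives. Call a point a *bend* of a convex function if the function is affine on no neighborhood of it. The extreme points of the convex hull of a compact set belong to that set. So every bend $x<\bar x$ of $G_j$ satisfies $(x,G_j(x))\in\Gamma_j$.

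For a start from $w<b$ and an integer $n\le\delta^{-2}$, let
$$\Delta=\delta^2\big[r_B(Y_n)-r_B(w)+(n-T)^+\big].$$
We have $x(w)e^{\varepsilon\Delta}\le\bar x$ and $G_j(x(w)e^{\varepsilon\Delta})\le r_j(Y_n)$, both when $T>n$ and when $T\le n$. By (6),
$$\mathbb E_B^w\Delta=n\delta^2,\qquad\mathbb E_j^w\,G_j\big(x(w)e^{\varepsilon\Delta}\big)\le r_j(w)+n.\tag{13}$$
Finally, let $\Phi_j(x)=\log\max\{1,\delta^3G_j'(x)\}$.

**Lemma 2.** *There is $\delta_0>0$ such that, for all $\delta<\delta_0$, all scalar charts with $d<\infty$, and all $x_0\in(0,x(b)]$,*
$$\sum_j\lambda_j\big[\Phi_j(x_0)-\Phi_j(e^{-\varepsilon}x_0)\big]\le I^*+\varepsilon.\tag{14}$$

We first deduce the lower bound. Sum (14) over $x_0=x(b)e^{-\varepsilon l}$ for $0\le l\le\lfloor\delta^2d\rfloor$. The sum telescopes, and $\Phi_j=0$ on $(0,1)$. For a chart in $\mathcal C_\gamma$, we have $G_j'(x(b))\ge\gamma/\bar x$, where $\log\bar x=\varepsilon(\delta^2d+1)$. Therefore
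$$\log(\delta^3\gamma)\le(\delta^2d+1)(I^*+2\varepsilon).$$
Letting $\gamma\to\infty$ gives $\delta^2\underline K\ge1/(I^*+2\varepsilon)$ for $\delta<\delta_0$. As $\varepsilon$ is arbitrary, Theorem 5 follows.

*Proof of Lemma 2.* Suppose there is a sequence of counterexamples with $\delta\to0$. We suppress its index and pass to subsequences freely.

*Step 1: Limit envelopes.* We may assume that $\mathcal A=\{j:G_j'(x_0)\ge\delta^{-3}\}$ is a fixed set. Other indices contribute zero to (14), so $\mathcal A$ is nonempty and $x_0\ge1$. For $j\in\mathcal A$, rescale by
$$\tilde x(w)=\frac{x(w)}{x_0},\qquad\tilde r_j(w)=\frac{r_j(w)-G_j(x_0)}{x_0G_j'(x_0)},\qquad\tilde G_j(y)=\frac{G_j(x_0y)-G_j(x_0)}{x_0G_j'(x_0)}\quad(0<y\le1).$$
Extend $\tilde G_j$ by its tangent line $y-1$ for $y>1$. These functions are convex, nondecreasing and 1-Lipschitz. By Arzelà–Ascoli, we may assume $\tilde G_j\to F_j$ uniformly on $(0,\infty)$. A convex function lies above its tangent, so (13) gives
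$$\mathbb E_j^w\,\tilde G_j\big(\tilde x(w)e^{\varepsilon\Delta}\big)\le\tilde r_j(w)+n\delta^3.\tag{15}$$

Steps 2 and 3 prove the following claim. Suppose that $y>0$, that $A\subseteq\mathcal A$ is nonempty, and that for each $j\in A$ there are $p_j,q_j>0$ with
$$F_j(y+h)\ge F_j(y)+p_jh+\tfrac12q_jh^2-o(h^2)\qquad(h\to0).\tag{16}$$
Then there is a single $z$ with
$$\varepsilon y\,q_j/p_j\le\eta_j(z)\qquad\text{for all }j\in A.\tag{17}$$

*Step 2: A common contact state.* By (16), $y$ is a bend of $F_j$ for each $j\in A$. Limits of affine functions are affine, so every neighborhood of $y$ eventually contains a bend of $\tilde G_j$. Each such bend comes from a bend of $G_j$, and hence from a point of $\Gamma_j$. So there are states $w_j<b$ with $\tilde x(w_j)\to y$ and $\tilde r_j(w_j)\to F_j(y)$.

Put $w=\min_{j\in A}w_j$. Since every $r_j$ is nondecreasing,
$$\tilde x(w)\to y,\qquad\tilde r_j(w)\le F_j(y)+o(1)\quad\text{for all }j\in A.\tag{18}$$

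*Step 3: The curvature bound.* Choose $n\to\infty$ so that $\tau=n\delta^2\to0$, slowly enough that the errors in (18) and $\sup|\tilde G_j-F_j|$ are all $o(\tau)$. Start the chart from $w$. Define $\Delta'$ by $ye^{\varepsilon\Delta'}=\tilde x(w)e^{\varepsilon\Delta}$, and let
$$\Psi_j(s)=\frac{F_j(ye^{\varepsilon s})-F_j(y)}{\varepsilon yp_j},\qquad\beta_j=\varepsilon+\frac{\varepsilon yq_j}{p_j}.$$
By (16) and convexity, $p_j$ is a subgradient of $F_j$ at $y$. Hence
$$\Psi_j(s)\ge\frac{e^{\varepsilon s}-1}\varepsilon\ \text{ for all }s,\qquad\Psi_j(s)\ge s+\tfrac12\beta_js^2-o(s^2)\ \text{ as }s\to0.\tag{19}$$
From (13), (15), (18) and $n\delta^3=o(\tau)$, we get $\mathbb E_B^w\Delta'=\tau+o(\tau)$ and $\mathbb E_j^w\Psi_j(\Delta')\le o(\tau)$. Changing measure gives
$$\limsup\mathbb E_B^w\,\Xi_j\le-1,\qquad\text{where }\ \Xi_j=\frac{e^{-S_{j,n}}\Psi_j(\Delta')-\Delta'}\tau .$$
The first bound in (19) and direct expansion give
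$$\Xi_j+\frac{\chi(-S_{j,n})}{\varepsilon\tau}\ \ge\ \frac{\chi(\varepsilon\Delta'-S_{j,n})}{\varepsilon\tau}\ \ge\ 0.\tag{20}$$

Under $\mathbb P_B$, the variable $S_{j,n}/\sqrt\tau$ has mean $O(\sqrt\tau)$. By (4), its centered part differs from $n^{-1/2}\sum_{t\le n}v_j(X_t)$ by $o(1)$ in $L^2$. So these variables converge jointly in law to centered Gaussians $Z_j$ with $\mathbb EZ_iZ_j=\langle v_i,v_j\rangle$. Along a subsequence, $\Delta'/\sqrt\tau$ converges jointly with them to some $\zeta\in[-\infty,\infty]$. By Skorokhod's representation, we may treat this convergence as almost sure.

Then $\chi(-S_{j,n})/\tau\to Z_j^2/2$, and its mean $D_j/\delta^2$ converges to $\mathbb EZ_j^2/2$. On $\{|\zeta|=\infty\}$, inequality (20) shows that $\Xi_j\to\infty$. On $\{|\zeta|<\infty\}$, the second bound in (19) gives
$$\liminf\Xi_j\ge\tfrac12\beta_j\zeta^2-Z_j\zeta .$$
Apply Fatou's lemma to the left side of (20). It shows that $\zeta$ is finite almost surely and that
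$$\mathbb E\big[\tfrac12\beta_j\zeta^2-Z_j\zeta\big]\le-1\qquad(j\in A).$$

Since $|Z_j\zeta|\le\beta_j\zeta^2/4+Z_j^2/\beta_j$, it follows that $Q=\mathbb E\zeta^2$ lies in $(0,\infty)$. Project $\zeta$ onto the span of the $Z_j$, and map that span isometrically to the span of the $v_j$. This gives a vector $u$ with $\|u\|^2\le Q$ and $\mathbb EZ_j\zeta=\langle u,v_j\rangle$. With $z=2u/Q$,
$$\beta_j\le\frac{2\langle u,v_j\rangle-2}Q\le\langle z,v_j\rangle-\frac{\|z\|^2}2 .$$
This proves (17).

*Step 4: Regularity of the limits.* Fix $j\in\mathcal A$ and $C>\|v_j\|^2/(2\varepsilon)$. We show that $F_j(y)$ is a concave function of $y^{C+1}$.

If not, it lies strictly below one of its chords in that variable at some point. The chord has slope $c>0$, because $F_j$ is nondecreasing. Then $F_j(y)-cy^{C+1}$ has an interior local minimum. At that point (16) holds with $yq_j/p_j=C$. This contradicts (17) for $A=\{j\}$, since $\eta_j\le\|v_j\|^2/2$.

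Thus $F_j'(y)/y^C$ is nonincreasing, while $F_j'$ is nondecreasing and $F_j'(1)=1$. It follows that $F_j'$ is positive and locally Lipschitz.

*Step 5: Integration.* At almost every $y$, all the second derivatives $F_j''(y)$, $j\in\mathcal A$, exist. Apply (17) to $A=\{j:F_j''(y)>0\}$ whenever this set is nonempty. By (12),
$$\sum_{j\in\mathcal A}\lambda_j\frac{F_j''(y)}{F_j'(y)}\le\frac{I^*}{\varepsilon y}.$$
Integrating over $[e^{-\varepsilon},1]$ gives $-\sum_{j\in\mathcal A}\lambda_j\log F_j'(e^{-\varepsilon})\le I^*$.

The left side of (14) is at most $-\sum_{j\in\mathcal A}\lambda_j\log\tilde G_j'(e^{-\varepsilon})$. Derivatives of convergent convex functions converge wherever the limit is differentiable. So the left side of (14) has upper limit at most $I^*$, which contradicts the choice of the sequence. ∎

### Proof of Corollary 1

Put $n_j=\|v_j\|^2$, $c=\langle v_0,v_1\rangle$ and $h=n_0n_1/(n_0+n_1)$. Formula (5) reads
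$$2I^*=\min_\lambda\max\big\{\lambda_0n_0,\ \lambda_1n_1,\ \|\lambda_0v_0+\lambda_1v_1\|^2\big\}.$$
The first two terms give $2I^*\ge h$, and the third gives $2I^*\ge\|v_*\|^2$.

If $c\le0$, take $\lambda_j=h/n_j$. The three terms are then $h$, $h$ and $h+2\lambda_0\lambda_1c\le h$. So $2I^*=h$, and $\delta^2(1/D_0+1/D_1)\to1/I^*$.

If $c>0$, take $\lambda$ with $v_*=\lambda_0v_0+\lambda_1v_1$. Whenever $\lambda_j>0$, we have $\|v_*\|^2=\langle v_*,v_j\rangle\ge\lambda_jn_j$. So $2I^*=\|v_*\|^2$. For both $j$ we have $\langle v_*,v_j\rangle\ge\|v_*\|^2$, so $\eta_j(v_*)\ge I^*$. The upper bound can therefore use the single stage $z=v_*$. With one stage, (F1) and (F3) make the resets unnecessary.

Finally, $\lambda_0^2n_0+\lambda_1^2n_1\ge h$ for all $\lambda$, strictly at the endpoints. With $c>0$ this gives $\|v_*\|^2>h$, so S-CuSum is strictly slower. ∎
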